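# Optimal Transport in the Bulk Spectrum of Duo-Landmark Kernel Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel spectral joint embeddings keep a few singular vectors of the Gaussian kernel matrix between two independent datasets and discard the rest of its spectrum. The discarded bulk has been described only when noise dominates, and it then carries no signal. We ask what it contains otherwise, and show that it encodes optimal transport between the two signal distributions. For nonvanishing bandwidth, we obtain the bulk law for weak, critical and strong signals from one variational problem over reweighted duo-landmark integral operators. When the dimension is much larger than the sample size, the log-determinant gives the entropic transport cost, and three determinants give the Sinkhorn divergence without knowledge of the noise levels. For vanishing bandwidth, the logarithms of the singular values give the marginal costs of optimal partial transport, and the singular vectors locate the transported mass. For clean data with bounded densities in $\mathbb R^r$, this law holds exactly when the bandwidth is $o(n^{-1/r})$. With polynomially small high-dimensional noise, $o(1/\log n)$ suffices.

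## 1 Introduction

### 1.1 Background and motivation

Two independently collected datasets with the same features must often be compared or integrated, for example in single-cell omics. Given $\mathcal X=\{x_i\}_{i\le n_1}$ and $\mathcal Y=\{y_j\}_{j\le n_2}$ in $\mathbb R^p$, Ding and Ma (2024) embed both through the leading singular vectors of the *duo-landmark kernel matrix*

$$K_{ij}=\exp\big(-\|x_i-y_j\|^2/h_n\big),\qquad K\in\mathbb R^{n_1\times n_2}.\tag{1.1}$$

They work under the model

$$x_i=x_i^0+\xi_i,\qquad y_j=y_j^0+\zeta_j,\tag{1.2}$$

where the signals have laws $P$ and $Q$ on two possibly different manifolds.

When the signal dominates, they show that the leading singular vectors converge to eigenfunctions of a pair of integral operators. When the noise dominates, they describe the bulk of the spectrum through a product of two sample covariance matrices. They also find numerically that the leading singular vectors can align unrelated datasets. For this reason, a separate nearest-neighbor screening decides whether the datasets have anything in common.

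This leaves a natural question.

> *When the signal is not negligible, what do the discarded singular values of $K$ say about $P$ and $Q$? In particular, do they reveal how much the datasets share, and where?*

Existing perturbation bounds only show that these singular values are small. We determine their law at their own scale.

### 1.2 Main results and contributions

The answer is that the bulk solves an optimal transport problem between $P$ and $Q$.

- **Bulk law.** For nonvanishing bandwidth, including the percentile rule of Ding and Ma, the rescaled singular values have a deterministic limiting distribution on both sides of their phase transition and at the transition itself (Theorem 3.4).
- **Entropic transport.** The log-determinant of $K$ gives the entropic transport cost, with a bias of at most $hn/(2p)$ in the limit (Theorem 3.5). The unknown noise levels cancel in a ratio of three determinants (Corollary 3.6).
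- **Partial transport.** For vanishing bandwidth, the top $mn$ singular values give the least cost of transporting mass $m$, and their singular vectors give the marginals of the optimal plan. This recovers the size and the location of the shared mass (Theorem 3.8).
- **Phase transition.** For clean data with bounded densities in $\mathbb R^r$, the partial transport law holds if and only if $h_nn^{1/r}\to0$ (Theorem 3.9).

We now describe the closest earlier work. The entrywise factorization of a noisy Gaussian kernel appears in El Karoui (2010) and Ding and Wu (2023), for one dataset. Landa, Kluger and Ma (2024) first compute an entropic transport plan and then take its leading singular vectors. Ding, Shen and Wu (2026) analyze a normalized cross-batch diffusion. In our setting the matrix is not normalized, and transport appears in its bulk.

When $p/n\to\infty$, our linearized matrix is asymptotically a matrix with independent entries and a variance profile. Such matrices are well understood (Hachem, Loubaton and Najim 2007), and their link with Sinkhorn scaling is known (Cook et al. 2018). Their determinants are related to permanents (Godsil and Gutman 1981; Friedland, Rider and Zeitouni 2004), which are in turn related to transport (Berman 2013; Mukherjee 2016). When $p\asymp n$, the dependence between entries changes the limit, and the whole spectrum of the duo-landmark operator enters. Bernard and Hruza (2024) give a variational principle in a related spirit for structured Hermitian ensembles.

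For a generic matrix of *fixed size*, exponential rates of singular values are given by optimal assignments (Hook 2015). Our difficulty is that the size grows while the entries are smooth functions of the points, so the determinant expansions can cancel heavily. Theorem 3.9 locates exactly where this cancellation starts to matter. For $r=1$, the full determinant at the critical scale is related to the spherical integrals of Guionnet and Zeitouni (2002). To our knowledge, the four results above have not been obtained before for (1.1).

Section 2 gives the determinant algorithm and Section 3 states the theorems. The supplement contains further remarks and all proofs.

We write $s_1(A)\ge s_2(A)\ge\cdots$ for singular values, $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms, and $A_{S,T}$ for the submatrix with rows $S$ and columns $T$. Constants $C$ do not depend on $n$ and may change from line to line. Limits of random quantities are in probability.

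## 2 Proposed algorithm

The simplest consequence of the theory is a measure of discrepancy between two datasets that uses only matrices of the form (1.1).

> **Algorithm 1 (Determinant score).**
>
> **Input:** $2n$ samples from each dataset and a bandwidth $h>0$.
>
> 1. Split the datasets into halves $\mathcal X_1,\mathcal X_2$ and $\mathcal Y_1,\mathcal Y_2$, without using the observed values.
> 2. For two halves $\mathcal A,\mathcal B$, let $K(\mathcal A,\mathcal B)$ be their kernel matrix (1.1), and set
> $$\mathsf D(\mathcal A,\mathcal B)=-\frac hn\log|\det K(\mathcal A,\mathcal B)|.$$
>
> **Output:** $\widehat S=\mathsf D(\mathcal X_1,\mathcal Y_1)-\frac12\mathsf D(\mathcal X_1,\mathcal X_2)-\frac12\mathsf D(\mathcal Y_1,\mathcal Y_2)$.

The algorithm solves no optimization problem and estimates no noise level. We present it as a way to read the spectrum, and claim no computational advantage over Sinkhorn's algorithm.

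## 3 Theoretical properties and justifications

### 3.1 Model and reweighted duo-landmark operators

Rotations, and a joint rescaling of the data and the bandwidth, leave $K$ unchanged. We therefore place the signals in the first $r$ coordinates and take their size to be of order one.

**Assumption 3.1.** The laws $P,Q$ are fixed probability measures on $\mathcal S=[-R,R]^r\subset\mathbb R^r\subset\mathbb R^p$, where $R\ge1$. In (1.2), the vectors
$$x_i^0\sim P,\qquad y_j^0\sim Q,\qquad \xi_i\sim N(0,\sigma_1^2I_p),\qquad \zeta_j\sim N(0,\sigma_2^2I_p)$$
are independent. The noise levels may depend on $n$. Moreover, $n=n_1\le n_2$ and $n_2/n\to c\in[1,\infty)$.

No smoothness or common structure is assumed. Put $\mu=P$, $\nu=cQ$, $q=p-r$, $\sigma^2=\sigma_1^2+\sigma_2^2$, and

$$\varepsilon_n=\frac{2\sigma_1\sigma_2\sqrt q}{h_n},\qquad \kappa_n=\varepsilon_n\sqrt n\,e^{-q\sigma^2/h_n}.\tag{3.1}$$

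The strong and weak signal regimes of Ding and Ma correspond to $p\sigma^2\to0$ and $p\sigma^2\to\infty$.

**Assumption 3.2 (Nonvanishing bandwidth).** We have $p/n\to\gamma\in(0,\infty]$. The bandwidth may depend on the data and satisfies
$$h_n\to h\in(0,\infty],\qquad \frac{\sigma^2\sqrt p\,\log n}{h_n}\to0,\qquad \mathbb P(\varepsilon_n\ge n^{-C})\to1$$
for a deterministic $h$ and some $C$.

Remark A.1 checks this for the percentile bandwidth. Let $k(x,y)=e^{-\|x-y\|^2/h}$, with $k\equiv1$ if $h=\infty$.

**Definition 3.3.** A *weight* is a measurable function on $\mathcal S$ that is bounded above and below by positive constants. For weights $u,v$, let $\mathcal T_{u,v}:L^2(\nu)\to L^2(\mu)$ have kernel $\sqrt{u(x)}\,k(x,y)\sqrt{v(y)}$. The *reweighted duo-landmark operator* is $\mathcal K_{u,v}=\mathcal T_{u,v}\mathcal T_{u,v}^*$.

This operator is trace class. It is unitarily equivalent to the operator of Ding and Ma built from the measures $u\mu$ and $v\nu$. Define
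$$\Lambda_\gamma(\mathcal K)=\gamma\log\det(I+\mathcal K/\gamma),\qquad \Lambda_\infty(\mathcal K)=\operatorname{tr}\mathcal K,\qquad J(s)=s-1-\log s,$$
where the determinant is the Fredholm determinant.

### 3.2 Spectral convergence of the bulk

**Theorem 3.4.** Suppose Assumptions 3.1 and 3.2 hold. The empirical distribution of $\{s_i(K)^2/\kappa_n^2\}_{i\le n}$ converges weakly to the unique probability measure $\varrho$ on $[0,\infty)$ such that, for every $t>0$,

$$\int\log(1+tw)\,\varrho(dw)=\mathcal F(t):=\inf_{u,v}\Big\{\Lambda_\gamma(t\mathcal K_{u,v})+\int J(u)\,d\mu+\int J(v)\,d\nu\Big\}.\tag{3.2}$$

The infimum is over all weights.

For given $h$, the noise levels set the scale $\kappa_n$ of the bulk but do not affect its shape. If $h=\infty$, the signal disappears from (3.2), and the proof reduces to the product of sample covariance matrices identified by Ding and Ma. If $h<\infty$, the shape depends on $P$ and $Q$, as the next result makes explicit.

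Recall the entropic transport cost and the Sinkhorn divergence:
$$\mathrm{OT}_\epsilon(P,Q)=\min_\pi\Big\{\int\|x-y\|^2d\pi+\epsilon\,\mathrm{KL}(\pi\,|\,P\otimes Q)\Big\},$$
$$S_\epsilon(P,Q)=\mathrm{OT}_\epsilon(P,Q)-\tfrac12\mathrm{OT}_\epsilon(P,P)-\tfrac12\mathrm{OT}_\epsilon(Q,Q).$$
The minimum is over couplings of $P$ and $Q$. The divergence is nonnegative and vanishes only if $P=Q$ (Feydy et al. 2019).

**Theorem 3.5.** In addition to Assumptions 3.1 and 3.2, suppose that $n_2=n$, $\gamma>1$, $h<\infty$, and $h_n$ is deterministic. Then
$$\frac1n\log|\det(K/\kappa_n)|\to-\frac12-\frac12\,\mathcal C_\gamma,$$
where
$$\mathcal C_\gamma=\sup_{u,v}\Big\{\int\log u\,dP+\int\log v\,dQ+1-\Lambda_\gamma(\mathcal K_{u,v})\Big\}.$$
Moreover,

$$0\le\frac h2\,\mathcal C_\gamma-\mathrm{OT}_{h/2}(P,Q)\le\frac h{2\gamma}.\tag{3.3}$$

**Corollary 3.6.** Run Algorithm 1 with fixed $h$ on data from the model of Assumption 3.1. Suppose $p/n\to\gamma\in(1,\infty]$, $\sigma^2\sqrt p\log n\to0$, and $\min(\sigma_1^2,\sigma_2^2)\sqrt p\ge n^{-C}$. Then $\widehat S$ converges to a constant within $h/(2\gamma)$ of $S_{h/2}(P,Q)$. This constant is zero if $P=Q$. In particular,
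$$\widehat S\to S_{h/2}(P,Q)\qquad\text{when }p/n\to\infty.$$

The noise levels may differ, and the total noise $p\sigma^2$ may diverge.

### 3.3 Vanishing bandwidth and partial transport

A *partial plan* is a nonnegative measure on $\mathcal S\times\mathcal S$ whose marginals satisfy $\pi_1\le\mu$ and $\pi_2\le\nu$. Following Caffarelli and McCann (2010) and Figalli (2010), define
$$\mathsf C(m)=\min\Big\{\int\|x-y\|^2d\pi:\ \pi\text{ is a partial plan of mass }m\Big\},\qquad 0\le m\le1.$$
This function is convex. It vanishes exactly on $[0,m_0]$, where $m_0$ is the total mass of the common part $\mu\wedge\nu$.

Let $\mathbf u_l=(u_{li})_i$ and $\mathbf v_l=(v_{lj})_j$ be the unit singular vectors of $K$, and put
$$\ell_i=-h_n\log s_i(K)-q\sigma^2 .$$
Throughout this subsection $h_n$ is deterministic.

**Definition 3.7.** The *transport law* holds if the following are true for every $m\in(0,1)$.

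(i) The singular values satisfy
$$\frac1n\sum_{i\le mn}\ell_i\to\mathsf C(m).\tag{3.4}$$

(ii) If $\mathsf C(m)$ has a unique minimizer $\pi$, then, weakly,
$$\frac1n\sum_{i=1}^{n}\Big(\sum_{l\le mn}u_{li}^2\Big)\delta_{x_i^0}\to\pi_1,\qquad \frac1n\sum_{j=1}^{n_2}\Big(\sum_{l\le mn}v_{lj}^2\Big)\delta_{y_j^0}\to\pi_2 .$$

Since $\ell_i$ is nondecreasing, (3.4) implies $\ell_{\lfloor mn\rfloor}\to\mathsf C'(m)$ wherever the derivative exists. Thus $\ell_{\lfloor mn\rfloor}$ tends to zero for $m<m_0$ and stays away from zero for $m>m_0$.

At $m=m_0$ the minimizer is always unique, and both its marginals equal $\mu\wedge\nu$. So if $0<m_0<1$, the top $m_0n$ singular vectors recover the common part of the two datasets. If $P$ and $Q$ have densities, uniqueness holds for every $m\ge m_0$ (Figalli 2010).

#### 3.3.1 High-dimensional noise

**Theorem 3.8.** Suppose Assumption 3.1 holds, $p/n\to\gamma\in(c,\infty]$, and
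$$\sigma_1\sigma_2\sqrt p\ge n^{-C},\qquad \sigma^2\sqrt p\,\log n\to0,\qquad h_n\log n\to0 .$$
Then the transport law holds. If $n_2=n$, we also have
$$-\frac{h_n}n\log|\det K|-q\sigma^2\to W_2^2(P,Q),$$
where $W_2$ is the quadratic Wasserstein distance.

#### 3.3.2 Phase transition for clean data

**Theorem 3.9.** Suppose Assumption 3.1 holds with $\sigma_1=\sigma_2=0$, that $P$ and $Q$ have bounded densities on $\mathbb R^r$, and that $h_n\to0$.

(a) If $h_nn^{1/r}\to0$, the transport law holds.

(b) Otherwise, (3.4) fails for every $m\in(0,1)$.

Neighboring points are at distance of order $n^{-1/r}$, while the kernel has range $\sqrt{h_n}$. Part (a) therefore allows almost $\sqrt n$ points within one kernel range. In the window $n^{-1/r}\lesssim h_n\ll1/\log n$, the law fails for clean data but holds once polynomially small high-dimensional noise is added.

---

# Supplementary materials

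Section A contains additional remarks, Section B the technical lemmas, and Section C the proofs of the main results.

## A Some additional remarks

**Remark A.1 (Percentile bandwidth).** Ding and Ma take $h_n$ to be the $\omega$-quantile of the squared cross distances. By (B.2) below, uniformly in $i,j$,
$$\|x_i-y_j\|^2=\|x_i^0-y_j^0\|^2+p\sigma^2+o_P(1+p\sigma^2).$$
Suppose $\|x_1^0-y_1^0\|^2$ has a unique $\omega$-quantile $h^0>0$, and $p\sigma^2\to b\in[0,\infty]$. Then $h_n\to h^0+b$ and $\sigma^2\sqrt p\log n/h_n=O_P(\log n/\sqrt p)$. Assumption 3.2 therefore holds for every such $b$, provided $p/n\to\gamma>0$ and $\sigma_1,\sigma_2$ lie between two fixed powers of $n$.

**Remark A.2 (Scope).** We assume Gaussian noise, compactly supported signals of fixed dimension, and comparable sample sizes. Ding and Ma allow more general models for the leading eigenpairs. We give no convergence rates or numerical experiments, and Theorem 3.9 does not cover the endpoint $m=1$.

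## B Technical preparation

### B.1 Standard facts

The Cauchy–Binet formula gives

$$\det(I+AA^*)=\sum_{|S|=|T|}|\det A_{S,T}|^2 .\tag{B.1}$$

We use three singular value inequalities (Bhatia 1997):

- Mirsky: $\sum_i(s_i(A)-s_i(B))^2\le\|A-B\|_F^2$. This also holds for Hilbert–Schmidt operators.
- Weyl: $s_{i+\operatorname{rank}L}(A+L)\le s_i(A)$.
- Horn: $\prod_{i\le d}s_i(AB)\le\prod_{i\le d}s_i(A)s_i(B)$.

An $L$-Lipschitz function $X$ of a standard Gaussian vector satisfies $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2L^2/2}$. For an $N\times q$ standard Gaussian matrix $W$, each of the events $\|W\|>\sqrt q+\sqrt N+s$ and, when $N\le q$, $s_N(W)<\sqrt q-\sqrt N-s$ has probability at most $e^{-s^2/2}$ (Davidson and Szarek 2001).

### B.2 Factorization of the noisy kernel

Suppose $p/n\to\gamma>0$. Let $\tilde x_i,\tilde y_j$ be the first $r$ coordinates of $x_i,y_j$. The remaining coordinates are the rows of $\sigma_1W_1$ and $\sigma_2W_2$, where $W_1,W_2$ are independent standard Gaussian matrices with $q$ columns. Put
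$$Z=W_1W_2^\top/\sqrt q,\qquad \tilde K_{ij}=e^{-\|\tilde x_i-\tilde y_j\|^2/h_n}.$$
Expanding the squared distance gives the exact identity
$$K=e^{-q\sigma^2/h_n}\,D_1\big(\tilde K_{ij}e^{\varepsilon_nZ_{ij}}\big)_{ij}D_2 .$$
Here $D_a$ is diagonal, with $i$-th entry $\exp\{-\sigma_a^2(\|(W_a)_{i\cdot}\|^2-q)/h_n\}$.

By Bernstein's inequality and a union bound, the following hold for all indices with probability tending to one:

$$|Z_{ij}|\le\log n,\qquad h_n|\log(D_a)_{ii}|\le\sigma^2\sqrt p\log n,\qquad \|\tilde x_i-x_i^0\|^2+\|\tilde y_j-y_j^0\|^2\le C\sigma^2\log n.\tag{B.2}$$

Note also that $h_n\varepsilon_n\le\sigma^2\sqrt p$.

Now suppose $\gamma>c$. For some $c_0>0$, we have $W_2W_2^\top/q\succeq c_0^2I$ with probability tending to one. Given $W_2$, the rows of $Z$ are independent $N(0,W_2W_2^\top/q)$ vectors. On this event, after enlarging the probability space, we may therefore write

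$$Z=Z'+c_0\Gamma.\tag{B.3}$$

The matrix $\Gamma$ has independent standard Gaussian entries and is independent of $Z'$, $W_2$, the signals and all $\tilde x_i,\tilde y_j$. Also $\max|Z'_{ij}|\le\log n$ with probability tending to one.

### B.3 Three lemmas

**Lemma B.1.** Let $A_{ij}=\alpha_i\beta_je^{a_i^\top b_j}$ with $a_i,b_j\in\mathbb R^r$. For every positive integer $D\ge10\max|a_i^\top b_j|$, there is a matrix $L$ of rank at most $D^r$ with $|A_{ij}-L_{ij}|\le e^{-D}|A_{ij}|$.

*Proof.* Replace the exponential by its Taylor polynomial of degree $D-1$. This involves at most $D^r$ monomials in $a_i$. The relative error is at most
$$e^{D/5}\frac{(D/10)^D}{D!}\le\Big(\frac{e^{6/5}}{10}\Big)^D\le e^{-D}.\qquad\square$$

**Lemma B.2.** Let $A$ be an $n\times n$ matrix with independent entries whose densities are bounded by $C_0$. Then $\mathbb E\sum_is_i(A/\sqrt n)^{-1/2}\le Cn$, where $C$ depends only on $C_0$.

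*Proof.* We follow the scheme of Tao and Vu (2010). Let $A'$ consist of the first $n-l+1$ rows, and let $\Delta_i$ be the distance from its $i$-th row to the span of the others. Then $\sum_is_i(A')^{-2}=\sum_i\Delta_i^{-2}$.

Rudelson and Vershynin (2015, Theorem 1.1) show that if a vector has independent coordinates with densities at most $C_0$, its projection on any $l$-dimensional subspace has density at most $(CC_0)^l$. Hence
$$\mathbb P(\Delta_i\le s)\le(Cs/\sqrt l)^l .$$

For $3\le l\le(n+1)/2$, this gives $\mathbb E\Delta_i^{-2}\le C/l$. By interlacing, $l\,s_{n-2l+2}(A)^{-2}\le\sum_i\Delta_i^{-2}$. Jensen's inequality then yields
$$\mathbb E\,s_{n-2l+2}(A/\sqrt n)^{-1/2}\le C\sqrt{n/l}.$$
Summing over $l$ handles all but the four smallest singular values.

For those, take $l=1$. Since $s_n(A)\ge\min_i\Delta_i/\sqrt n$, we have $\mathbb P(s_n(A/\sqrt n)\le s)\le Cn^2s$. Thus $\mathbb E\,s_n(A/\sqrt n)^{-1/2}\le Cn$. $\square$

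**Lemma B.3.** Let $\phi$ be continuous and subharmonic on $\mathbb C$, with oscillation at most $C_0$ on $\{|z|\le8R\}$. For $0<\delta\le1/2$,
$$\int_{-R}^R\Big(\max_{w\in\mathbb C,\,|w|\le\delta}\phi(s+w)-\phi(s)\Big)ds\le C\delta\log(1/\delta),$$
where $C$ depends only on $C_0$ and $R$.

*Proof.* Subtract a constant so that $|\phi|\le C_0$ on the disc. Let $\tau$ be the positive measure $\Delta\phi/(2\pi)$ restricted to $\{|z|<4R\}$. Testing against a smooth cutoff shows that its mass is at most $C$.

On $\{|z|<4R\}$, the function $\phi(z)-\int\log|z-\zeta|\,\tau(d\zeta)$ is harmonic and has $L^1$ norm at most $C$. Its gradient is therefore bounded by $C$ on $\{|z|\le2R\}$. So the integrand in the lemma is at most
$$C\delta+\int\log\Big(1+\frac\delta{|s-\zeta|}\Big)\tau(d\zeta).$$
Finally, for every $\zeta$,
$$\int_{-R}^R\log\Big(1+\frac\delta{|s-\zeta|}\Big)ds\le2\int_0^R\log\Big(1+\frac\delta s\Big)ds\le C\delta\log(1/\delta).\qquad\square$$

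## C Technical proofs

### C.1 Proof of results in Section 3.2

**Proof of Theorem 3.4.**

*Step 1: linearization.* By Section B.2, $K/\kappa_n=D_1ND_2$, where
$$N_{ij}=\frac{\tilde K_{ij}e^{\varepsilon_nZ_{ij}}}{\varepsilon_n\sqrt n}.$$
Assumption 3.2 and (B.2) give, uniformly in the indices,
$$(D_a)_{ii}\to1,\qquad \tilde K_{ij}-k(x_i^0,y_j^0)\to0,\qquad \varepsilon_nZ_{ij}\to0 .$$
The vectors $\tilde x_i/\sqrt{h_n}$ and $\tilde y_j/\sqrt{h_n}$ are bounded by a constant with probability tending to one. Apply Lemma B.1 to $\tilde K$ with $D=\lceil n^{1/(2r)}\rceil$. The error $e^{-D}$ is negligible even after division by $\varepsilon_n\ge n^{-C}$. Writing $e^{\varepsilon_nZ_{ij}}=1+\varepsilon_nZ_{ij}(1+o_P(1))$ and using $\mathbb E\|Z\|_F^2=nn_2$, we obtain

$$N=L+M+E,\qquad M_{ij}=\frac{k(x_i^0,y_j^0)Z_{ij}}{\sqrt n},\qquad \operatorname{rank}L=O(\sqrt n),\qquad \|E\|_F^2=o_P(n).\tag{C.1}$$

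The matrix $D_1ND_2$ has a decomposition of the same form. By the inequalities of Weyl and Mirsky, the singular value distributions of $K/\kappa_n$, $N$ and $M$ have the same weak limits.

Put $X=\log\det(I+tMM^\top)$. We will show that $X/n\to\mathcal F(t)$.

*Step 2: reduction to step kernels.* The function $s\mapsto\log(1+ts^2)$ is $\sqrt t$-Lipschitz. By Mirsky's inequality, $X$ is $\sqrt{tn}$-Lipschitz in $M$ for the Frobenius norm. Replacing $k$ by a kernel $k'$ with $|k'|\le1$ and $|k-k'|\le\eta$ therefore changes $X/n$ by at most $\eta\sqrt t\,\|Z\|_F/n$.

In (3.2) we may restrict to $u,v\le1$, since truncating the weights at one increases none of the three terms. For such weights, the replacement changes $\Lambda_\gamma(t\mathcal K_{u,v})$ by at most
$$t\sum_i\big|s_i(\mathcal T_{u,v})^2-s_i(\mathcal T'_{u,v})^2\big|\le2tc\eta .$$

We may thus assume that $k=B_{ab}$ on $\mathcal S_a\times\mathcal S'_b$, for finite partitions of $\mathcal S$ with masses $\mu_a,\nu_b>0$ and null cells discarded. The nonzero spectrum of $\mathcal K_{u,v}$ then depends only on the cell averages of $u$ and $v$. By Jensen's inequality, the infimum may be taken over weights constant on cells. As $J$ diverges at $0$ and $\infty$, it is attained at some positive $(u_a),(v_b)$, which we now fix. Stationarity gives

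$$u_a\,\partial_{u_a}\Lambda_\gamma(t\mathcal K_{u,v})=\mu_a(1-u_a),\tag{C.2}$$

and likewise for $v_b$. The left side is nonnegative, so $u_a,v_b\in(0,1]$.

We condition on the signals. We may assume that the cell counts satisfy $n_a/n\to\mu_a$ and $n'_b/n\to\nu_b$.

*Step 3: the expected determinant.* Let $A=(k(x_i^0,y_j^0))$. Then
$$M=(nq)^{-1/2}\sum_{l=1}^q\operatorname{diag}(W_1e_l)\,A\,\operatorname{diag}(W_2e_l).$$
Multilinearity in the rows and Laplace's expansion give
$$\det M_{S,T}=(nq)^{-|S|/2}\sum\pm\prod_{l=1}^q\Big(\det A_{S_l,T_l}\prod_{i\in S_l}(W_1)_{il}\prod_{j\in T_l}(W_2)_{jl}\Big).$$
The sum is over ordered partitions of $S$ and $T$ into possibly empty parts with $|S_l|=|T_l|$. The Gaussian monomials are distinct and square-free, hence orthonormal. By (B.1),

$$\mathbb Ee^X=\sum\prod_{l=1}^q\Big(\frac t{nq}\Big)^{|S_l|}(\det A_{S_l,T_l})^2,\tag{C.3}$$

where the sum is over all sequences of disjoint row sets and disjoint column sets with $|S_l|=|T_l|$. This is an analogue, for dependent entries, of the identity of Godsil and Gutman (1981).

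A term vanishes if some $S_l$ or $T_l$ contains two points of one cell. Otherwise it depends only on the sets of cells $I_l,I'_l$ met by $S_l,T_l$. Let $\alpha_a=\#\{l:a\in I_l\}$ and $\beta_b=\#\{l:b\in I'_l\}$. Given these sets of cells, there are $\prod_a(n_a)_{\alpha_a}\prod_b(n'_b)_{\beta_b}$ choices of points, where $(\cdot)_\alpha$ is the falling factorial.

Give each pair $(I,I')$ with $|I|=|I'|$ the mass
$$(tn/q)^{|I|}(\det B_{I,I'})^2\prod_{a\in I}\mu_au_a\prod_{b\in I'}\nu_bv_b .$$
By (B.1), the total mass is $G_n=\det(I+\frac{tn}q\mathcal K_{u,v})$. Draw $(I_l,I'_l)_{l\le q}$ independently from the normalized law, and write $\mathbb E'$ for the expectation. Then (C.3) becomes

$$\mathbb Ee^X=G_n^{\,q}\;\mathbb E'\Big[\prod_a\frac{(n_a)_{\alpha_a}}{(n\mu_au_a)^{\alpha_a}}\prod_b\frac{(n'_b)_{\beta_b}}{(n\nu_bv_b)^{\beta_b}}\Big].\tag{C.4}$$

We have $\frac qn\log G_n=\Lambda_{q/n}(t\mathcal K_{u,v})\to\Lambda_\gamma(t\mathcal K_{u,v})$, and the derivatives in $u_a,v_b$ converge too. This includes the case $\gamma=\infty$.

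By Stirling's formula, uniformly in $\theta=\alpha_a/n_a\in[0,1]$,
$$\frac1n\log\frac{(n_a)_{\alpha_a}}{(n\mu_au_a)^{\alpha_a}}=\mu_a\big[-\theta-(1-\theta)\log(1-\theta)-\theta\log u_a\big]+o(1).$$
The bracket has maximum $J(u_a)$, attained at $\theta=1-u_a$. If $\theta>1$, the factor is zero.

The variable $\alpha_a$ is binomial with mean $q\,u_a\partial_{u_a}\log G_n$. By (C.2), this mean is $n\mu_a(1-u_a)+o(n)$. The variance is $O(n)$, so $\alpha_a/n_a\to1-u_a<1$. The same holds for $\beta_b$. Thus, with probability tending to one, every factor in (C.4) attains its maximal exponential rate. It follows that
$$\frac1n\log\mathbb Ee^X\to\mathcal F(t).$$

*Step 4: concentration.* As in Friedland, Rider and Zeitouni (2004), concentration lets us remove the expectation. Let $\Omega=\{\|W_1\|,\|W_2\|\le\rho\sqrt q\}$. For large fixed $\rho$, we have $\mathbb P(\Omega^c)\le2e^{-\rho^2q/8}$.

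Let $\Pi$ be the projection on the row space of $W_2$. Then

$$\frac{\|M\|_F^2}n\le\frac{\|W_2\|^2}q\cdot\frac{\|W_1\Pi\|_F^2}{n^2}.\tag{C.5}$$

The variable $\|W_1\Pi\|_F^2$ is chi-square with at most $nn_2$ degrees of freedom and is independent of $W_2$. Both factors in (C.5) have bounded $L^{2n}$ norm. Since $e^X\le(1+t\|M\|_F^2/n)^n$, we get $\mathbb Ee^{2X}\le e^{Cn}$. By Cauchy–Schwarz, we can fix $\rho$ so that $\mathbb E[e^X1_{\Omega^c}]\le1$.

On $\Omega$, the map $(W_1,W_2)\mapsto M$ is $\rho\sqrt{2/n}$-Lipschitz, so $X$ is $\rho\sqrt{2t}$-Lipschitz. Let $\tilde X$ be an extension of $X|_\Omega$ with the same Lipschitz constant. Gaussian concentration gives $X=\mathbb E\tilde X+O_P(1)$ and
$$\tfrac12e^{\mathbb E\tilde X-C}\le\mathbb Ee^X\le e^{\mathbb E\tilde X+C}+1 .$$
As $X\ge0$, we also have $\mathbb E\tilde X\ge-C$. Hence $X=\log\mathbb Ee^X+O_P(1)$, and $X/n\to\mathcal F(t)$. By Step 2, this holds for the original kernel.

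*Step 5: conclusion.* By (C.5), the spectral distributions of $MM^\top$ have bounded first moments with probability tending to one. They are therefore tight, and $\log(1+tw)$ is uniformly integrable. Every subsequential limit satisfies (3.2). Differentiating (3.2) in $t$ determines the Stieltjes transform on the negative axis, so the limit is unique. $\square$

**Proof of Theorem 3.5.** Since $\|D_a-I\|\to0$, it suffices to treat $\frac1n\sum_i\log s_i(N)$. We first control both tails of the logarithm.

By (C.1), Weyl's inequality and the bound $\|N\|\le n^C$, for every $T>1$ we have, with probability tending to one,
$$\frac1n\sum_{s_i(N)>T}\log s_i(N)\le\frac{C\log n}{\sqrt n}+\frac{\|M+E\|_F^2}{nT}\le o(1)+\frac CT .$$

For the small singular values, use (B.3) and condition on $\tilde K$ and $Z'$. The entries of $\sqrt nN$ are then independent and equal to
$$\varepsilon_n^{-1}\,\tilde K_{ij}e^{\varepsilon_nZ'_{ij}}\,e^{c_0\varepsilon_n\Gamma_{ij}}.$$
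With probability tending to one, all factors $\tilde K_{ij}e^{\varepsilon_nZ'_{ij}}$ exceed a positive constant. The density of $e^{s\Gamma_{ij}}$ is at most $e^{s^2/2}/(s\sqrt{2\pi})$. Hence the entries have uniformly bounded densities, and Lemma B.2 gives $\frac1n\sum_is_i(N)^{-1/2}=O_P(1)$.

Together with the weak convergence already proved, these bounds give
$$\frac2n\log|\det N|\to\int\log w\,\varrho(dw)=\lim_{t\to\infty}\big(\mathcal F(t)-\log t\big).$$
The last equality is monotone convergence. Replacing $(u,v)$ by $(u,v)/\sqrt t$ in (3.2), we find
$$\mathcal F(t)-\log t=\inf_{u,v}\Big\{\Lambda_\gamma(\mathcal K_{u,v})-\int\log u\,dP-\int\log v\,dQ-2+\frac{\int u\,dP+\int v\,dQ}{\sqrt t}\Big\}.$$
This decreases to $-1-\mathcal C_\gamma$, which proves the first claim.

For (3.3), we use entropic duality (Feydy et al. 2019):
$$\mathrm{OT}_\epsilon(P,Q)=\sup_{f,g}\Big\{\int f\,dP+\int g\,dQ+\epsilon-\epsilon\iint e^{(f(x)+g(y)-\|x-y\|^2)/\epsilon}\,dP\,dQ\Big\},$$
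where $f,g$ are bounded and measurable. Take $\epsilon=h/2$, $u=e^{f/\epsilon}$ and $v=e^{g/\epsilon}$. Since $\operatorname{tr}\mathcal K_{u,v}=\iint k^2uv\,dP\,dQ$, we obtain $\mathrm{OT}_{h/2}=\frac h2\mathcal C_\infty$. As $\Lambda_\gamma\le\operatorname{tr}$, we have $\mathcal C_\gamma\ge\mathcal C_\infty$.

For the other direction, let $\gamma<\infty$ and $\lambda=\operatorname{tr}\mathcal K_{u,v}$. Testing $(u/\lambda,v)$ in $\mathcal C_\infty$ gives $\int\log u\,dP+\int\log v\,dQ\le\mathcal C_\infty+\log\lambda$. Also $\Lambda_\gamma(\mathcal K_{u,v})\ge\gamma\log(1+\lambda/\gamma)$. Therefore
$$\mathcal C_\gamma-\mathcal C_\infty\le\sup_{\lambda>0}\big\{1+\log\lambda-\gamma\log(1+\lambda/\gamma)\big\}=1-(\gamma-1)\log\frac\gamma{\gamma-1}\le\frac1\gamma .\qquad\square$$

**Proof of Corollary 3.6.** Theorem 3.5 applies to each of the three matrices and gives $\mathsf D=-h\log\kappa_n+\frac h2+\frac h2\mathcal C_\gamma+o_P(1)$. By (3.1), the value of $\kappa_n$ for noise levels $(\sigma_1,\sigma_2)$ is the geometric mean of its values for $(\sigma_1,\sigma_1)$ and $(\sigma_2,\sigma_2)$. So the first two terms cancel in $\widehat S$. The claims follow from (3.3). $\square$

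### C.2 Proof of results in Section 3.3

Write $h=h_n$. For real polynomials $f,g$ on $\mathbb R^r$, define
$$A^{f,g}_{ij}=e^{(f(x_i^0)+g(y_j^0)+q\sigma^2)/h}K_{ij},\qquad \Phi_n(f,g)=\frac h{2n}\log\det\big(I+A^{f,g}(A^{f,g})^\top\big),$$
and
$$w(x,y)=f(x)+g(y)-\|x-y\|^2,\qquad \Psi(f,g)=\max_{\pi\text{ partial plan}}\int w\,d\pi .$$

Let $n\Psi_n(f,g)$ be the largest total weight of a partial matching with edge weights $w(x_i^0,y_j^0)$. The bipartite matching polytope is integral, so $\Psi_n$ is the value of $\Psi$ for the measures $\frac1n\sum\delta_{x_i^0}$ and $\frac1n\sum\delta_{y_j^0}$. Adding a dummy point on each side turns this into an ordinary transport problem with bounded continuous cost. Its value is continuous under weak convergence of the marginals (Villani 2009, Theorem 5.20). Hence $\Psi_n\to\Psi$.

**Lemma C.1.** If $h\to0$ and $\Phi_n(f,g)\to\Psi(f,g)$ for all polynomials $f,g$, then the transport law holds.

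*Proof.* Put $\ell_i^{f,g}=-h\log s_i(A^{f,g})$. Let $\mathsf C_{f,g}(m)$ be the minimum of $-\int w\,d\pi$ over partial plans of mass $m$. This is convex in $m$. For every real $t$,
$$\frac1n\sum_i(t-\ell_i^{f,g})_+=\Phi_n(f+t,g)+O(h)\to\Psi(f+t,g)=\max_{0\le m'\le1}\{tm'-\mathsf C_{f,g}(m')\}.$$
With $d=\lfloor mn\rfloor$, it follows that

$$\frac1n\sum_{i\le d}\ell_i^{f,g}=\sup_t\Big\{\frac{td}n-\frac1n\sum_i(t-\ell_i^{f,g})_+\Big\}\to\mathsf C_{f,g}(m).\tag{C.6}$$

The suprema converge because the functions in braces are concave and their limit tends to $-\infty$ as $|t|\to\infty$. Taking $f=g=0$ proves (i).

For (ii), let $U,V$ contain the top $d$ left and right singular vectors of $K$, and let $F=\operatorname{diag}(f(x_i^0))$. Restricting $A^{f,0}$ to the range of $V$ gives
$$\prod_{i\le d}\frac{s_i(A^{f,0})^2}{s_i(A^{0,0})^2}\ge\det(U^\top e^{2F/h}U)=\sum_{|S|=d}(\det U_{S,\cdot})^2\,e^{\frac2h\sum_{i\in S}f(x_i^0)}\ge e^{\frac2h\operatorname{tr}(FUU^\top)}.$$
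The last step is Jensen's inequality: the numbers $(\det U_{S,\cdot})^2$ form a probability distribution under which $i\in S$ has probability $(UU^\top)_{ii}$.

Apply this to $\lambda f$ with $\lambda>0$, and let $\pi^\lambda$ be a minimizer for $\mathsf C_{\lambda f,0}(m)$. By (C.6),
$$\frac1n\operatorname{tr}(FUU^\top)\le\frac{\mathsf C(m)-\mathsf C_{\lambda f,0}(m)}\lambda+o_P(1)\le\int f\,d\pi_1^\lambda+o_P(1).$$
As $\lambda\downarrow0$, compactness and uniqueness give $\pi^\lambda\to\pi$. Using both $f$ and $-f$, we get $\frac1n\operatorname{tr}(FUU^\top)\to\int f\,d\pi_1$. Polynomials are dense in $C(\mathcal S)$, so the first limit in (ii) follows. The second is proved in the same way with $g$. $\square$

The upper bound on $\Phi_n$ is common to Theorems 3.8 and 3.9(a). In both cases $h\log n\to0$ and
$$h\log A^{f,g}_{ij}=w(x_i^0,y_j^0)+o_P(1)$$
uniformly. This is exact for clean data and follows from (B.2) for noisy data. The sum (B.1) has at most $2^{n+n_2}$ terms, and each minor is a sum of at most $n!$ products along matchings. Hence

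$$\Phi_n\le\Psi_n+o_P(1).\tag{C.7}$$

It remains to prove the matching lower bound, that is, to rule out cancellation in the minors.

**Proof of Theorem 3.8.** Choose a matching $(i_1,j_1),\dots,(i_d,j_d)$ attaining $\Psi_n(f,g)$, as a function of the signals only. Let $H$ be the $d\times d$ submatrix of $D_1^{-1}A^{f,g}D_2^{-1}$ that has these pairs on its diagonal. By (B.1) and (B.2),
$$\Phi_n\ge\frac hn\log|\det H|-o_P(1).$$

Use (B.3), and put $s=c_0\varepsilon_n$ and $\Gamma_l=\Gamma_{i_lj_l}$. Then $H_{ll}=b_le^{s\Gamma_l}$, where $b_l$ does not involve $\Gamma$ and
$$h\sum_l\log b_l=n\Psi_n+o_P(n).$$
Gaussian elimination gives
$$\det H=\prod_lb_l(e^{s\Gamma_l}-z_l).$$
Here $z_l$ is a function of $b_l$ and the other entries of the leading $l\times l$ block, so it is independent of $\Gamma_l$. In particular, all pivots are almost surely nonzero.

If $z\le0$, then $|e^{s\Gamma_l}-z|\ge e^{s\Gamma_l}$. If $z>0$, then
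$$|e^{s\Gamma_l}-z|\ge e^{s\Gamma_l-1}\min\{1,|s\Gamma_l-\log z|\}.$$
As $\Gamma_l$ has a bounded density, it follows that
$$\sup_{z\in\mathbb R}\mathbb E\big(-\log|e^{s\Gamma_l}-z|\big)_+\le s+\big(\log(1/s)\big)_++C .$$
After multiplication by $h$, the right side is $O(\sigma^2\sqrt p+h\log n)=o(1)$. Markov's inequality gives $\Phi_n\ge\Psi_n-o_P(1)$. With (C.7) and Lemma C.1, this proves the transport law.

If $n_2=n$, apply the same argument with $f=g=0$ to a perfect matching of least cost. This bounds $|\det A^{0,0}|$ from below. The upper bound is $n!$ times the largest product along a permutation. The least cost divided by $n$ tends to $W_2^2(P,Q)$, which proves the last claim. $\square$

**Proof of Theorem 3.9(a).** The entries now have no independent randomness. We show that a small *complex* displacement of the points removes the cancellation, and that on average such displacements hardly change $\Phi_n$. Write $A=A^{f,g}$ and put
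$$\eta=(hn^{1/r})^{1/2}\to0,\qquad \rho=\eta n^{-1/r},\qquad \delta=C_1h/\rho=C_1\eta,$$
where $C_1$ is a constant chosen below.

Let $\mathcal J$ be the set of $j$ such that $y_j$ is at distance at least $\rho$ from every other $y_{j'}$. Since $Q$ has a bounded density, $\mathbb E|\mathcal J^c|\le C\eta^rn$. For $z=(z_1,\dots,z_n)\in(\mathbb C^r)^n$ and $j\in\mathcal J$, define
$$A(z)_{ij}=\exp\Big\{\frac1h\Big(f(z_i)+g(y_j)-\sum_{b=1}^r(z_{ib}-y_{jb})^2\Big)\Big\},\qquad \phi(z)=\frac h2\log\det\big(I+A(z)^*A(z)\big).$$
Write $x=(x_1,\dots,x_n)$. By (B.1), $\phi(x)\le n\Phi_n$. Let $\phi^*(x)$ be the maximum of $\phi(z)$ over all $z$ whose $nr$ scalar coordinates are within $\delta$ of those of $x$.

*Step 1: displacement changes $\phi$ little on average.* By (B.1), $\phi$ is a positive multiple of the logarithm of a sum of squared moduli of entire functions, one of which is the constant $1$. So it is continuous and subharmonic in each scalar coordinate.

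Let $a$ be the $i$-th row of $A(z)$. Then $I+A(z)^*A(z)=H+a^*a$, where $H\succeq I$ does not depend on $z_i$. Thus
$$\det H\le\det(H+a^*a)\le(1+\|a\|^2)\det H .$$
If all $|z_{ib}|\le8R$, then $\|a\|^2\le n_2e^{C/h}$. Since $h\log n\to0$, the oscillation of $\phi$ in $z_i$ on this set is at most $C$, whatever the other points are.

Let $\phi_l$ be the maximum of $\phi$ over displacements of only the first $l$ scalar coordinates. Then $\phi_0=\phi$ and $\phi_{nr}=\phi^*$. As a function of coordinate $l+1$, the maximum $\phi_l$ is again continuous and subharmonic, and has the same oscillation bound. The points $x_i$ are independent with bounded density, and $\phi_{l+1}-\phi_l\ge0$. Lemma B.3 and Fubini's theorem therefore give
$$\mathbb E[\phi_{l+1}(x)-\phi_l(x)]\le C\delta\log(1/\delta).$$
Summing over $l$,

$$\mathbb E[\phi^*(x)-\phi(x)]\le Cn\delta\log(1/\delta).\tag{C.8}$$

*Step 2: some displacement isolates the optimal matching.* Fix the data. We build a biorthogonal system for separated frequencies, in the manner of Ingham (1936). Let $a\in\mathbb R^r$ be an auxiliary random vector such that $a/\delta$ has a fixed smooth density supported in the unit ball. For $j,j'\in\mathcal J$, put
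$$\Theta_{jj'}=\mathbb E_a\,e^{2\mathrm i\,a^\top(y_{j'}-y_j)/h}.$$
Then $\Theta_{jj}=1$, and $|\Theta_{jj'}|\le C(\delta\|y_j-y_{j'}\|/h)^{-r-1}$ for $j\ne j'$. The points are $\rho$-separated, so a packing bound gives
$$\sum_{j'\ne j}|\Theta_{jj'}|\le C\Big(\frac h{\delta\rho}\Big)^{r+1}\le\frac12$$
once $C_1$ is large. Hence $\Theta^{-1}$ has absolute row sums at most $2$. The functions $\psi_j(a)=\sum_{j'}(\Theta^{-1})_{jj'}e^{-2\mathrm i\,a^\top y_{j'}/h}$ satisfy
$$|\psi_j|\le2,\qquad \mathbb E_a\big[\psi_j(a)\,e^{2\mathrm i\,a^\top y_{j'}/h}\big]=1_{\{j=j'\}}.$$

Take a matching attaining $\Psi_n$ and delete its pairs with $j\notin\mathcal J$. Let $(i_l,j_l)$ be the remaining pairs, with row set $S$ and column set $T$. Their total weight is at least $n\Psi_n-C|\mathcal J^c|$. Let $a_1,\dots,a_n$ be independent copies of $a$. Multilinearity in the rows gives
$$\mathbb E_a\Big[\det\big(A_{ij}e^{2\mathrm i\,a_i^\top y_j/h}\big)_{S,T}\prod_l\psi_{j_l}(a_{i_l})\Big]=\pm\prod_lA_{i_lj_l}.$$
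So for some choice with all $\|a_i\|\le\delta$, this minor has modulus at least $2^{-n}\prod_lA_{i_lj_l}$.

Set $z_i=x_i+\mathrm i\,a_i$. Then $A(z)_{ij}=\lambda_iA_{ij}e^{2\mathrm i\,a_i^\top y_j/h}$, where
$$h\log|\lambda_i|=\operatorname{Re}f(z_i)-f(x_i)+\|a_i\|^2\ge-C\delta .$$
Keeping only this minor in (B.1), we obtain
$$\phi^*(x)\ge n\Psi_n-C|\mathcal J^c|-nh\log2-Cn\delta .$$
Together with (C.8), this gives
$$\mathbb E(\Psi_n-\Phi_n)_+\le C\big(\eta^r+h+\delta\log(1/\delta)\big)\to0 .$$
Now (C.7) and Lemma C.1 complete the proof. $\square$

**Proof of Theorem 3.9(b).** Pass to a subsequence along which $hn^{1/r}\to\beta\in(0,\infty]$. Fix $m\in(0,1)$ and put $d=\lfloor mn\rfloor$. Let $t$ be a subgradient of $\mathsf C$ at $m$, so that $\Psi(t,0)=tm-\mathsf C(m)$.

By linear programming duality, there are $a_i,b_j\ge0$ with
$$\sum_ia_i+\sum_jb_j=n\Psi_n(t,0),\qquad \tau_{ij}:=\|x_i-y_j\|^2+a_i+b_j-t\ge0 .$$
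Put $\widehat K_{ij}=e^{-\tau_{ij}/h}\le1$, so that $K_{ij}=e^{(a_i+b_j-t)/h}\widehat K_{ij}$. Horn's inequality gives

$$\frac1n\sum_{i\le d}\ell_i\ge\mathsf C(m)-o_P(1)-\frac hn\sum_{i\le d}\log s_i(\widehat K).\tag{C.9}$$

Suppose $\widehat K$ is entrywise within $e^{-\delta/h}$ of a matrix of rank at most $d/2$. Then $s_i(\widehat K)\le n_2$ for all $i$, and $s_i(\widehat K)\le n_2e^{-\delta/h}$ for $i>d/2$. So the right side of (C.9) is at least

$$\mathsf C(m)-o_P(1)+\frac{\delta d}{2n}-h\log n_2 .\tag{C.10}$$

It remains to construct such an approximation with a suitable $\delta$.

*Case $\beta=\infty$.* Apply Lemma B.1 to all of $\widehat K$ with $D=\lfloor(d/2)^{1/r}\rfloor$. This is allowed because $|2x_i^\top y_j/h|\le C/h=o(D)$. We get $\delta=hD$, and (C.10) tends to infinity.

*Case $\beta<\infty$.* Here $h\log n_2\to0$. Fix $\delta\in(0,1)$ and partition $\mathbb R^r$ into cubes of side $\sqrt\delta$. Pairs of cubes divide $\widehat K$ into blocks. Call a block *active* if it contains an entry with $\tau_{ij}\le\delta$.

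We count active blocks by Minty's argument, as used by Carlier, Pegon and Tamanini (2023). If $\tau_{ij},\tau_{i'j'}\le\delta$, then
$$-2(x_i-x_{i'})^\top(y_j-y_{j'})=\tau_{ij}+\tau_{i'j'}-\tau_{ij'}-\tau_{i'j}\le2\delta .$$
Consequently,
$$\|x_i-x_{i'}\|^2+\|y_j-y_{j'}\|^2\le\|(x_i+y_j)-(x_{i'}+y_{j'})\|^2+2\delta .$$
Thus the entries with $\tau_{ij}\le\delta$ whose sums $x_i+y_j$ lie in one cube meet only $O(1)$ blocks. The sums lie in a bounded set, so there are at most $C\delta^{-r/2}$ active blocks.

Replace each inactive block by zero. On each active block, center the two cubes and apply Lemma B.1 with $D=\lceil5r\delta/h\rceil$. Every entry changes by at most $e^{-\delta/h}$. For large $n$, the resulting matrix has rank at most
$$C\delta^{-r/2}(\delta/h)^r\le C\delta^{r/2}\beta^{-r}n .$$
This is at most $d/2$ when $\delta$ is a small enough constant. Then (C.10) tends to $\mathsf C(m)+\delta m/2$, so (3.4) fails. $\square$
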